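# Secure Hashing of Many Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secure distance hash should tell a server whether two vectors in $\mathbb R^N$ are within distance $r$, while hiding every distance of at least $cr$. We ask how long such hashes must be when a whole database shares one key. Our lower bounds apply to all stateless schemes that work on all of $\mathbb R^N$. For $n$ vectors, statistical leakage $1/10$ and $N\ge n$, the optimal length lies between $n^{2/(c^2+2)}$ and $n^{2/(c^2-1)}$, up to factors depending on $c$. If, in addition, $c^2$ is an even integer and only $M\le n^{2-2/c^2}$ distances must be protected, the optimal length is $\Theta_c(M^{1/(c^2-1)})$. It is attained by a noisy majority of Secure Modular Hashes. With no limit on $n$, the optimal length is $2^{\Theta(N/c^2)}$, for $c\ge2$ and $N\gg c^2\log c$. Finally, cryptographic assumptions cannot give very short hashes. For fixed $c$, every scheme with $o(\sqrt N)$ bits is broken, with inverse-polynomial advantage, by an efficient adversary who sees only match decisions. With $o(N^{1/3})$ bits, six vectors suffice for the attack.**

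## I. Introduction

Alice keeps a growing collection of vectors on Bob's server, all hashed under one secret key. Bob is supposed to find the pairs that are close. He is not supposed to learn how the distant ones are arranged, even if he studies the whole collection at once. How many bits must Alice send per vector?

Without privacy, a constant number of bits decides one comparison with constant error. Boufounos and Rane [2] proposed periodic quantization as a way to add information-theoretic security at little cost. Jiménez, Raj, Portelo and Trancoso [1] generalized it to the Secure Modular Hash (SMH), and showed that the mutual information between two hashes decays exponentially in the squared distance. Related constructions appear in [3]–[5]. These analyses concern one pair of vectors. The applications concern many, and [1] argues that Bob gains nothing essential by retaining all of Alice's data.

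Known negative results address other problems. Lower bounds for locality sensitive hashing (LSH) [6] restrict Bob to equality tests. The bounds of [7], [8] concern encryption that reveals order. The attacks of [9], [10] use adaptive queries to destroy the accuracy of linear sketches. Polynomial space bounds with exponent roughly $1/c^2$ are known for streaming diameter [11], a problem with no privacy requirement. On the positive side, a single Euclidean distance can be approximated privately with polylogarithmic communication [12]. We know of no published lower bound on hash length for the requirement of [1].

In this paper we prove such bounds for arbitrary hash functions and arbitrary comparison rules. There are three results.

1. For every approximation factor $c$, information-theoretic security in high dimension requires length polynomial in the size of the database. The exponent is asymptotic to $2/c^2$, twice the LSH exponent. Measured by the number of protected distances, our bounds match up to constants whenever $c^2$ is an even integer, in the range stated in Theorem 1.
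2. A key that can be reused without limit requires length exponential in $N/c^2$. A length of that form also gives perfect security (Theorem 2).
3. Computational security requires $\Omega_c(\sqrt N)$ bits, even if the comparisons are made by a trusted device (Theorem 3).

We first define security and show that the SMH itself fails on four vectors. We then treat information-theoretic and computational security in turn.

## II. Secure Hashing of Many Vectors

Fix $r>0$ and $c>1$.

**Definition 1.** A *$b$-bit scheme* consists of a random key, a hash $Q:\mathbb R^N\to\{0,1\}^b$, and a comparator $D$ that accepts or rejects a pair of hashes. The hash depends on the key and may use fresh coins, but keeps no state. Part of the key may be public, and $D$ may use that part. All maps are measurable. The comparator must accept $(Q(x),Q(y))$ with probability at least $2/3$ if $\|x-y\|\le r$, and at most $1/3$ if $\|x-y\|\ge cr$.

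We write $D(a,a')\in[0,1]$ for the acceptance probability. By ordering the arguments at random, we may assume that $D$ is symmetric. Any scheme that estimates small distances provides such a comparator, so our lower bounds cover those schemes too.

**Definition 2.** Two lists $(x_i)$ and $(x_i')$ of equal length are *twins* if, for each $i<j$, the distances $\|x_i-x_j\|$ and $\|x'_i-x'_j\|$ are either equal or both at least $cr$. Bob's *view* of a list consists of its hashes and the public part of the key. A scheme is *$(n,M,\epsilon)$-secure* if the views are within total variation $\epsilon$ for all twins that have at most $n$ vectors and differ in at most $M$ distances.

Taking $M=\binom n2$ protects all far distances among $n$ vectors. Smaller $M$ covers, for example, the distances between a database and a batch of queries.

One measurement of the SMH of [1] is
$$Q_k(x)=\lfloor\varphi^\top x+U\rfloor \pmod k,\qquad \varphi\sim\mathcal N(0,\delta^{-2}I),\quad U\sim\mathrm{unif}(0,k).$$
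Its pairwise guarantees do not extend to lists.

**Proposition 1.** For $N\ge3$, no choice of $k\ge2$, $\delta$ and number of measurements makes the SMH $(4,6,1/10)$-secure.

*Proof:* A square and a regular tetrahedron of side $L\ge cr$ are twins. Consider the event
$$Q_k(x_1)-Q_k(x_2)+Q_k(x_3)-Q_k(x_4)\equiv0\pmod k.$$
As $L\to\infty$, the values $\varphi^\top x_i+U$ at affinely independent points become independent and uniform modulo $k$. For the tetrahedron, the probability of the event therefore tends to $1/k\le1/2$.

For the square, $x_1-x_2+x_3-x_4=0$. The event then occurs exactly when the fractional parts $f_i$ of the first three values satisfy $f_1-f_2+f_3\in[0,1)$. Its probability tends to $2/3$. ∎

Two tools are used throughout. The first is the standard bound
$$\mathbb P(\chi_N^2\le\beta N)\le(\beta e^{1-\beta})^{N/2}\qquad(0<\beta<1),\tag{1}$$
together with the same bound on $\mathbb P(\chi^2_N\ge\beta N)$ for $\beta>1$.

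The second makes a scheme stationary. Our attacks use points $u+o_i$, where $u$ is uniform in the box $[0,\Lambda)^N$ and the offsets $o_i$ are independent of $u$. In the analysis, we reduce every point modulo $\Lambda$ before hashing it. Any of the points can then serve as the uniform base point. The probability that some point leaves the box is at most $\sum_i\mathbb E\|o_i\|_1/\Lambda$, which we make as small as needed. Outside that event, the reduction has no effect.

## III. Information Theoretic Security

### A. The optimal length

**Theorem 1.** Let $c>1$, $t=\lceil c^2/2\rceil$, $n\ge2$ and $1\le M\le\binom n2$.

(a) For every $N$ and $0<\epsilon<1$, there is an $(n,M,\epsilon)$-secure scheme with
$$b=O_c\big((M/\epsilon^2)^{1/(c^2-1)}\big).$$

(b) If $N\ge n$, every $(n,M,1/10)$-secure scheme has
$$b\ge\frac1{5000\,t^2}\min\big\{(n/2)^{1/t},\ M^{1/(2t-1)}\big\}.$$
If $c^2$ is not an even integer, $N\ge C_c\log n$ suffices, for a constant $C_c$.

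**Corollary.** Let $N\ge n$ and $\epsilon=1/10$.

- If $c^2$ is an even integer and $M\le n^{2-2/c^2}$, the optimal length is $\Theta_c(M^{1/(c^2-1)})$.
- For any $c>1$ and $M=\binom n2$, it is $\Omega_c(n^{1/\lceil c^2/2\rceil})$ and $O_c(n^{2/(c^2-1)})$.

*Proof:* In the first case $2t=c^2$ and $M^{1/(2t-1)}\le n^{1/t}$. In the second, $M^{1/(2t-1)}\ge(n/2)^{1/t}$. ∎

### B. A noisy majority of modular hashes is secure

The repair for Proposition 1 is to add many SMH bits together before releasing one. Let $S(x)=(-1)^{Q_2(x)}$ and $\rho=\exp(-\pi^2r^2/2\delta^2)$. Then $\mathbb ES(x)=0$. By Theorem 2 of [1] with $k=2$, two points at distance $d$ have covariance
$$\kappa(d)=\frac8{\pi^2}\sum_{i\ge1\text{ odd}}\frac{\rho^{\,i^2d^2/r^2}}{i^2},\qquad\text{so}\qquad 0.81\,\rho^{d^2/r^2}\le\kappa(d)\le\rho^{d^2/r^2}.$$
Each bit of the new hash is
$$\operatorname{sign}\Big(K^{-1/2}\sum_{l=1}^KS_l(x)+\xi\Big).\tag{2}$$
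Here the $S_l$ are independent secret copies of $S$, different for each bit, and $\xi\sim\mathcal N(0,1)$ is fresh noise. The sum approximates a Gaussian field, as random Fourier features do [13].

**Proposition 2.** For at most $n$ vectors, the arguments of the sign in (2) are jointly within total variation $2n^{3/2}/\sqrt K$ of $\mathcal N(0,\Sigma)$, where $\Sigma=I+\big(\kappa(\|x_i-x_j\|)\big)_{i,j}$.

*Proof:* See the Appendix. ∎

**Proof of Theorem 1(a)**

Choose $\delta$ so that $\rho^{c^2-1}=\epsilon/(50\sqrt M)$. Put
$$b=\lceil1024\rho^{-2}\rceil,\qquad K=\lceil576\,b^2n^3/\epsilon^2\rceil.$$
By Proposition 2, replacing all $b$ arguments by Gaussians changes the law of a view by at most $\epsilon/12$. We analyze the Gaussian version.

Two corresponding bits have correlation $\frac2\pi\arcsin(\kappa(d)/2)$. This is at least $\rho/4$ for $d\le r$, and at most $\rho^{c^2}/2\le\rho/8$ for $d\ge cr$. The comparator accepts if the empirical correlation exceeds $3\rho/16$. By Chebyshev's inequality it errs with probability at most $1/4$. The actual scheme therefore errs with probability at most $1/3$.

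For twins, $\Delta=\Sigma-\Sigma'$ has at most $2M$ nonzero entries, each of absolute value at most $\rho^{c^2}$. Since $\Sigma,\Sigma'\succeq I$, the two Kullback–Leibler divergences between the Gaussians sum to
$$\tfrac12\|\Sigma^{-1/2}\Delta\,\Sigma'^{-1/2}\|_F^2\le M\rho^{2c^2}.$$
By Pinsker's inequality, the squared total variation over all $b$ bits is at most $\frac12bM\rho^{2c^2}\le\epsilon^2/4$. The actual views are therefore within $\epsilon/2+2\epsilon/12<\epsilon$. ∎

### C. Short hashes leak

The attack rests on one observation. There are only $2^b$ possible hashes. From $O(b)$ labelled examples around a point, Bob can therefore *learn* a hash that performs almost as well as the point's own. He can use the learned hashes as examples in turn. After $t$ rounds, he can compare two points while holding only hashes of vectors about $r\sqrt t$ away from them.

Fix an integer $t\ge1$, and put
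$$B=5000\,t^2b,\qquad\gamma=\frac1{200\,t}.$$
We embed finite trees in $\mathbb R^N$ at random, with the root at the uniform point $u$. Each edge receives an independent uniform sign $\sigma\in\{+1,-1\}$ and a displacement $\ell_\sigma r\theta$. We use two models.

- **Orthogonal model.** Here $\ell_+=1$ and $\ell_-=c$. The vectors $\theta$ form a uniformly random orthonormal family. All our trees have at most $2B^t$ edges, so $N\ge2B^t$ suffices.
- **Gaussian model.** Here $\ell_+=\ell<1$ and $\ell_-=2c$. The vectors $\theta$ are independent $\mathcal N(0,I/N)$.

In both models, the law of the displacements is unchanged by permuting edges or by negating one displacement. By stationarity, the joint law of the key and of the signs and hashes on a subtree depends only on the shape of that subtree.

We define a random *label* $F_j\in\{0,1\}^b$ for a complete $B$-ary tree of depth $j$. The label $F_0$ is the hash of the single vertex. For depth $j+1$, let $a_1,\dots,a_B$ be the labels $F_j$ of the root's subtrees, and let $\sigma_1,\dots,\sigma_B$ be the signs of the edges leading to them. Draw $F_{j+1}=a$ with probability proportional to
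$$e^{\gamma H(a)},\qquad H(a)=\sum_{l=1}^B\sigma_lD(a,a_l).\tag{3}$$
This is the exponential mechanism [14]. A label is computed from the signs, the public part of the key and the hashes of the *leaves* alone.

Join the roots of two such trees, of depths $i$ and $j$, by a central edge with sign $\sigma$. Define
$$V_{i,j}=\mathbb E\big[\sigma D(F_i,F'_j)\big],$$
where $F_i$ and $F'_j$ are the labels of the two trees. Then $V_{i,j}=V_{j,i}$. Moreover, Definition 1 gives $V_{0,0}\ge0.16$ for large $\Lambda$. In the Gaussian model this last step also uses (1), and requires $N\ge N_0(\ell)$. One may take $N_0(1/2)=30$.

**Lemma 1.** For $0\le j<t$ and $i=\max\{j-1,0\}$,
$$V_{j+1,j}\ge V_{i,j}-0.08/t.$$

*Proof:* Give a vertex $x$ children numbered $0,1,\dots,B$, each the root of a tree of depth $j$. Let $(\sigma_l,a_l)$ be their signs and labels. Attach to $x$ a separate tree of depth $i$, rooted at $x$, with label $a^*$. Then $\mathbb EH(a^*)=BV_{i,j}$.

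Let $\tilde a$ be drawn by (3) from children $1,\dots,B$. Its conditional entropy is at most $b\ln2$, and the logarithm of the normalizing sum is at least $\gamma\max_aH(a)$. Hence its conditional expected score is at least $\max_aH(a)-b/\gamma$, and
$$\frac1B\sum_{l=1}^B\mathbb E\big[\sigma_lD(\tilde a,a_l)\big]\ge V_{i,j}-\frac b{\gamma B}=V_{i,j}-\frac{0.04}t.\tag{4}$$

We now use the stability argument of learning theory [15]. Let $\tilde a^{(l)}$ be drawn in the same way, with child $l$ replaced by child $0$. Each exponent in (3) changes by at most $2\gamma$, so each probability changes by a factor of at most $e^{4\gamma}$. The two conditional laws therefore differ by at most $e^{4\gamma}-1\le8\gamma$ in $\ell_1$ norm.

The label $\tilde a^{(l)}$ comes from a tree of depth $j+1$ that does not contain child $l$. Consequently,
$$\mathbb E\big[\sigma_lD(\tilde a,a_l)\big]\le\mathbb E\big[\sigma_lD(\tilde a^{(l)},a_l)\big]+8\gamma=V_{j+1,j}+\frac{0.04}t.$$
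Combining this with (4) proves the lemma. ∎

Now join trees of depths $t$ and $t-1$. Call a pair of leaves a *cross pair* if one leaf lies in each tree. There are $B^{2t-1}$ cross pairs, and each is connected by a path of $2t$ edges.

**Lemma 2.** Suppose that, with probability at least $0.96$, every cross pair is at distance at least $cr$ for both values of the central sign. Then the scheme is not $(2B^t,B^{2t-1},1/10)$-secure.

*Proof:* Applying Lemma 1 $t$ times, with the symmetry of $V$, gives $V_{t,t-1}\ge0.08$. Thus
$$\mathbb E[D(F_t,F'_{t-1})\mid\sigma=+1]-\mathbb E[D(F_t,F'_{t-1})\mid\sigma=-1]\ge0.16.\tag{5}$$
Condition on $u$, on all the vectors $\theta$, and on all signs except the central one. The two values of $\sigma$ give two lists of at most $2B^t$ leaves. The lists differ by a translation of the second tree, so only cross distances change.

For large $\Lambda$, with probability at least $0.95$ the lists lie in the box and are twins. Under the conditioning, $D(F_t,F'_{t-1})$ is a randomized function of Bob's view with values in $[0,1]$. Security would therefore bound the left side of (5) by $0.1+0.05$, a contradiction. ∎

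**Proof of Theorem 1(b)**

Take $t=\lceil c^2/2\rceil$, and suppose that the bound fails. Then $2B^t\le n$ and $B^{2t-1}\le M$.

If $N\ge n$, use the orthogonal model. Every cross distance is at least $r\sqrt{2t}\ge cr$, and Lemma 2 contradicts security.

If $c^2<2t$, choose $\ell<1$ with $\beta=c^2/(2t\ell^2)<1$, and use the Gaussian model. Given the signs, the difference of a cross pair is a centered Gaussian with variance at least $2t\ell^2r^2/N$ per coordinate. By (1), the hypothesis on the cross pairs fails with probability at most
$$2B^{2t-1}(\beta e^{1-\beta})^{N/2}.\tag{6}$$
Since $2B^{2t-1}\le n^2$, this is below $0.04$ when $N\ge C_c\log n$. Lemma 2 applies again. ∎

### D. Unlimited reuse of the key

**Theorem 2.** Let $c\ge2$.

(a) A scheme that is $(n,\binom n2,1/10)$-secure for every $n$ has $b\ge10^{-5}c^{-4}e^{N/(90c^2)}$.

(b) There is a scheme with $b\le121N^2e^{4N/(3c^2)}$ under which twins of any length have identically distributed views. Its key consists of $b$ continuous random functions.

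*Proof:* (a) The bound is trivial for $N<30$. Otherwise, use the Gaussian model with $\ell=1/2$ and $t=\lceil4c^2\rceil\le4.25c^2$. Then $\beta\le1/2$, so (6) is at most $2B^{2t-1}e^{-0.096N}$. By Lemma 2, this quantity must exceed $0.04$. As $B\ge5000$, we obtain $B^{2t}>e^{0.096N}$. Hence $5000t^2b>e^{N/(90c^2)}$, which gives the bound.

(b) Consider two balls of radius $cr/2$ centered at $x$ and $y$. Let $\kappa_0(\|x-y\|)$ be the volume of their intersection, divided by the volume of one ball. This kernel, known as Euclid's hat [16], is an inner product of normalized indicator functions and is Lipschitz. It is therefore the covariance of a continuous centered Gaussian field.

Let the hash consist of the signs of $b$ independent such fields at $x$. The kernel vanishes at distances of at least $cr$. Twins thus have equal covariance matrices and identically distributed views.

The Appendix shows that for $d\le r$,
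$$\kappa_0(d)\ge\rho_0:=\frac{1-1/c}N\,(1-c^{-2})^{N/2}.\tag{7}$$
Corresponding bits have correlation at least $2\rho_0/\pi$ for near pairs, and zero for far pairs. With threshold $\rho_0/\pi$, Chebyshev's inequality shows that $b=\lceil30\rho_0^{-2}\rceil$ suffices. For $c\ge2$, we have $\rho_0^{-2}\le4N^2e^{4N/(3c^2)}$. ∎

The optimal length is thus $2^{\Theta(N/c^2)}$ once $N$ exceeds a large constant times $c^2\log c$. In high dimension, an unconditionally secure hash with a freely reusable key has length exponential in that of the vector it hides.

## IV. Computational Security

Maximizing the score in (3) may be computationally hard, so Alice might turn to cryptography. She could even encrypt a short sketch and give Bob a trusted device that returns only match decisions. We show that this also fails.

In this section, $D$ may depend on the entire key. Bob chooses a random pair of twins, and Alice hashes one of them. Bob receives only the comparator's decisions on pairs that he named in advance. His *advantage* is the difference between his probabilities of answering 1 in the two cases. We allow him real arithmetic, Gaussian sampling and eigendecomposition.

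**Theorem 3.** For every $c>1$ there is a constant $C$ such that the following holds for every $b$-bit scheme.

(a) If $N\ge Cb^3$, Bob has advantage at least $b^{-10c^2-6}/C$ using six vectors and four decisions.

(b) If $N\ge Cb^2$, he has at least the same advantage using $Cb^{O(c^2)}$ vectors.

In both cases Bob runs in polynomial time. He needs no knowledge of the scheme beyond its parameters.

The idea is that a short hash is sensitive to few directions. Nearby points must share some of those directions, or they could not be compared. This sharing decays only polynomially in $b$ at any fixed distance. Bob can therefore detect whether a distant cluster has been rotated.

### A. The directions that a hash measures

By restricting to a subspace, we may assume $N=\lceil C_1b^3\rceil$ in case (a) and $N=\lceil C_1b^2\rceil$ in case (b), for a large constant $C_1=C_1(c)$. Rescale so that $r=\sqrt N$.

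Let $g,g',g'',h$ be independent standard Gaussian vectors, and let $s$ be uniform in $[1/4,2c^2]$. Put
$$v=u+\sqrt s\,h,\qquad a=Q(u+g/2),\qquad a'=Q(v+g''/2).$$
For a fixed key and a fixed $u$, define
$$m_u(a)=\mathbb E[g\mid a],\qquad\Gamma_u=\mathbb E\big[m_u(a)m_u(a)^\top\big],$$
$$w_u(a')=\mathbb E_{g,a}\big[D(a,a')\,g\big],\qquad W_u=\mathbb E\big[w_u(a')w_u(a')^\top\big].$$
The last expectation is over $s$, $h$, $g''$ and the coins of $a'$. The matrix $\Gamma_u$ records the directions that the hash measures near $u$. The matrix $W_u$ records those that affect decisions, and Bob can estimate it.

**Lemma 3.** For every key and every $u$,
$$\Gamma_u\preceq I,\qquad\operatorname{tr}\Gamma_u\le2b,\qquad\operatorname{tr}W_u\le1,\qquad\operatorname{tr}W_u^{1/2}\le\sqrt{2b}.$$

*Proof:* The first bound is Jensen's inequality. A law with mean $m$ has Kullback–Leibler divergence at least $\|m\|^2/2$ from $\mathcal N(0,I)$. Averaging over $a$ gives $\frac12\operatorname{tr}\Gamma_u\le I(g;a)\le b\ln2$.

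For any $a'$, write $w=w_u(a')=\mathbb E_a[D(a,a')m_u(a)]$. Cauchy–Schwarz gives $ww^\top\preceq\Gamma_u$. Hence $\|w\|\le1$, the vector $w$ lies in the range of $\Gamma_u$, and $w^\top\Gamma_u^+w\le1$, where $\Gamma_u^+$ is the pseudoinverse. Thus $\operatorname{tr}W_u\le1$ and $\operatorname{tr}(\Gamma_u^+W_u)\le1$. Finally,
$$\operatorname{tr}W_u^{1/2}\le\|\Gamma_u^{1/2}\|_F\,\|(\Gamma_u^+)^{1/2}W_u^{1/2}\|_F\le\sqrt{2b}.\qquad∎$$

From now on, expectations also include the key and $u$. Put $\eta=1/(16c^2)$.

**Lemma 4.** $\mathbb E\langle w_u(a'),m_v(a')\rangle\ge\eta$.

*Proof:* Let $p(s)=\mathbb E[D(a,a')\mid s]$. The difference of the two hashed points has variance $s+1/2$ per coordinate. By (1) and Definition 1, $p(1/4)-p(2c^2)\ge1/4$ for large $C_1$ and $\Lambda$.

For a fixed key, expand each function $x\mapsto\mathbb P(Q(x)=a)$ in a Fourier series on the torus, with frequencies $\omega\in(2\pi/\Lambda)\mathbb Z^N$. After averaging over the key, this gives
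$$p(s)=\sum_\omega c_\omega e^{-(s+1/2)\|\omega\|^2/2}$$
with summable coefficients $c_\omega$. We have $\mathbb E[g\,e^{i\omega^\top g/2}]=\frac i2\,\omega\,e^{-\|\omega\|^2/8}$. Inserting the factor $\langle g,g''\rangle$ therefore multiplies the term for $\omega$ by $\|\omega\|^2/4$, so
$$\mathbb E\big[D(a,a')\langle g,g''\rangle\mid s\big]=-\tfrac12p'(s).$$
The average over $s$ is at least $\eta$. Now integrate over $g$ and $a$, and then condition on the key, $u$, $s$, $h$ and $a'$. The left side becomes $\mathbb E\langle w_u(a'),m_v(a')\rangle$. ∎

### B. The directions persist over long distances

Let $\Phi_u=W_u$ in case (a), and $\Phi_u=W_u^{1/2}$ in case (b). In both cases $\|\Phi_u\|_F\le1$. Write $A^\circ=A-(\operatorname{tr}A/N)I$ for the traceless part of a matrix, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Define
$$\psi(\tau)=\mathbb E\big\langle\Phi_u^\circ,\Phi^\circ_{u+\sqrt\tau h}\big\rangle=\mathbb E_{\text{key}}\sum_\omega\|\widehat{\Phi^\circ}(\omega)\|_F^2\,e^{-\tau\|\omega\|^2/2}.\tag{8}$$

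**Lemma 5.** $\psi(c^2)\ge\zeta:=\big(\eta^8/(128b^5)\big)^{2c^2}$.

*Proof:* Let $A_u$ be any positive definite matrix depending on the key and on $u$. Lemma 4 and Cauchy–Schwarz give
$$\eta^2\le\mathbb E\operatorname{tr}(A_u^{-1}W_u)\cdot\mathbb E\operatorname{tr}(A_u\Gamma_v).\tag{9}$$

In case (a), take $A_u=W_u+\lambda I$ with $\lambda=\eta^4/(8b^3)$. Since $y/(y+\lambda)\le\frac12\sqrt{y/\lambda}$, Lemma 3 bounds the first factor in (9) by $\sqrt{b/2\lambda}$. Therefore
$$\mathbb E\langle\Phi_u,\Gamma_v\rangle\ge\eta^2\sqrt{2\lambda/b}-2b\lambda=\frac{\eta^4}{4b^2}.$$
Removing the trace of $\Phi_u$ costs at most $2b/N$. This is at most half of the bound if $N\ge16b^3/\eta^4$.

In case (b), take $A_u=W_u^{1/2}+\lambda I$ and let $\lambda\to0$. The first factor in (9) is at most $\sqrt{2b}$, so $\mathbb E\langle\Phi_u,\Gamma_v\rangle\ge\eta^2/\sqrt{2b}$. Removing the trace costs at most $(2b)^{3/2}/N$. This is at most half of the bound if $N\ge8b^2/\eta^2$.

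In either case,
$$\mathbb E\langle\Phi_u^\circ,\Gamma_v\rangle\ge\frac{\eta^4}{8b^2}.$$
Averaging over $v$ multiplies the Fourier coefficient at $\omega$ by $\mathbb Ee^{-s\|\omega\|^2/2}\le e^{-\|\omega\|^2/8}$. Also $\|\Gamma_v\|_F^2\le2b$ by Lemma 3. By Parseval and Cauchy–Schwarz, the left side is therefore at most $\sqrt{2b\,\psi(1/2)}$. Hence $\psi(1/2)\ge\eta^8/(128b^5)$.

Finally, (8) is a mixture of exponentials with total mass $\psi(0)\le1$. Hölder's inequality gives $\psi(c^2)\ge\psi(1/2)^{2c^2}$. ∎

The last step is the log-convexity argument of O'Donnell, Wu and Zhou [6], applied here to a matrix-valued function.

### C. The attack

Correlating answers with Gaussian query noise is a device from [9]. Bob uses it without adaptivity, on two clusters at once.

**Proof of Theorem 3**

A *cluster* at $u$ consists of $T$ independent triples
$$x_j=u+g_j/2,\qquad x'_j=u+g'_j/2,\qquad z_j=u+\sqrt{s_j}\,h_j+g''_j/2.$$
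Bob compares the hash of $z_j$ with those of $x_j$ and $x'_j$. He sets $\beta_j=1$ if both comparisons accept, and $\beta_j=0$ otherwise. He then forms
$$\tilde W=\frac1{2T}\sum_{j=1}^T\beta_j\big(g_jg_j'^\top+g'_jg_j^\top\big).$$
Given the key, $u$ and the hash of $z_j$, the two comparisons are independent. Hence $\mathbb E[\tilde W\mid\text{key},u]=W_u$ and $\mathbb E\|\tilde W-W_u\|_F^2\le N^2/T$.

In case (a), take $T=1$ and $\tilde\Phi=\tilde W$.

In case (b), take $T=\lceil N^3(6/\zeta)^4\rceil$. Let $\tilde\Phi$ be the square root of the positive part of $\tilde W$. Taking the positive part does not increase the Frobenius distance to $W_u$. The Powers–Størmer inequality [17] states that $\|A^{1/2}-A'^{1/2}\|_F^2\le\operatorname{tr}|A-A'|$ for positive semidefinite $A$ and $A'$. It gives
$$\mathbb E\|\tilde\Phi-\Phi_u\|_F^2\le N^{3/2}/\sqrt T\le(\zeta/6)^2.\tag{10}$$

Bob's first list consists of a cluster at $u$ and an independent cluster at $u+c\bar h$, where $\bar h$ is a standard Gaussian vector. His second list is the same, except that the second cluster is transformed about its center by a uniformly random orthogonal matrix $R$. For either list he computes
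$$Y=\langle\tilde\Phi_1^\circ,\tilde\Phi_2^\circ\rangle$$
from the two clusters, always using the unrotated offsets.

For the first list, case (a) gives $\mathbb EY=\psi(c^2)\ge\zeta$ by conditional independence. In case (b), (10) gives $\mathbb EY\ge\zeta-2(\zeta/6)-(\zeta/6)^2\ge\zeta/2$.

For the second list, the rotated offsets have their original law and are independent of $R$. Bob's matrix is $\tilde\Phi_2=R^\top\Psi R$, where $\Psi$ is computed from the rotated offsets. The pair $(\tilde\Phi_1,\Psi)$ is independent of $R$, and $\mathbb E_R[R^\top\Psi^\circ R]=0$. Therefore $\mathbb EY=0$.

It remains to discard bad configurations and to turn $Y$ into a guess. Let $\mathcal G$ be the event that the following three conditions hold for both lists.

- Every distance between the two clusters is at least $cr$.
- All points lie in the box.
- All the vectors $g_j$ and $g'_j$ have squared norm at most $2N$.

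On $\mathcal G$ the lists are twins and $|Y|\le4N^2$. In general, $\|\tilde\Phi\|_F\le1+T^{-1}\sum_j\|g_j\|\|g'_j\|$, so $\mathbb EY^2\le16N^4$.

Given the $s_j$, each difference between the clusters is a centered Gaussian with variance at least $c^2+1/2$ per coordinate. By (1),
$$\mathbb P(\mathcal G^c)\le O(T^2)\,e^{-\Omega_c(N)}+O_c(TN/\Lambda).$$
Both $T$ and $1/\zeta$ are bounded by polynomials in $N$ that depend only on $c$. For large $C_1$ and polynomially large $\Lambda$, we therefore have $4N^2\,\mathbb P(\mathcal G^c)^{1/2}\le\zeta/8$. By Cauchy–Schwarz, restricting to $\mathcal G$ changes each expectation of $Y$ by at most $\zeta/8$.

Bob can check $\mathcal G$ himself. If it fails, he submits nothing and tosses a coin. Otherwise he answers 1 with probability $\frac12+Y/(8N^2)$. His advantage is at least
$$\frac{\zeta/2-\zeta/4}{8N^2}=\Omega_c\big(b^{-10c^2-6}\big).\qquad∎$$

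Consequently, if $b$ is polynomial in a security parameter, negligible advantage requires $b=\Omega_c(\sqrt N)$ under any cryptographic assumption. The polylogarithmic cost of one private comparison [12] cannot be achieved with reusable hashes.

## V. Conclusion

Hiding far distances throughout a database costs much more than hiding one. In high dimension, statistical security requires length polynomial in the number of vectors. It requires length exponential in the dimension if that number is unbounded. A noisy majority of modular hashes has optimal length, up to constants, in the range given by the Corollary. Computational security still requires length polynomial in the dimension.

Several questions remain. For $n$ vectors with all far distances protected, the exponent is located only between $1/\lceil c^2/2\rceil$ and $2/(c^2-1)$. What is its exact value? We have no upper bound matching Theorem 3. Does computational security require $\Omega(N)$ bits? Finally, our attacks use chosen, worst-case data. Which data distributions admit shorter hashes?

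## VI. Appendix

**Proof of Proposition 2.** We use Lindeberg's replacement method. For a measurable set $A$, let $f(y)=\mathbb P(y+\xi\in A)$, where $\xi$ is a standard Gaussian vector. Differentiating the Gaussian density shows that the third derivative of $f$ in direction $w$ has absolute value at most
$$\|w\|^3\,\mathbb E|Z^3-3Z|\le\sqrt6\,\|w\|^3,\qquad Z\sim\mathcal N(0,1).$$
The vector $X=(S(x_i))_i$ has $\|X\|^3\le n^{3/2}$. A centered Gaussian vector $G$ with the same covariance has $\mathbb E\|G\|^4\le3n^2$, so $\mathbb E\|G\|^3\le3^{3/4}n^{3/2}$.

Replace the $K$ copies of $X$ by copies of $G$, one at a time. The Taylor terms of order at most two cancel in expectation. The total change in the expectation of $f$ is at most
$$K\cdot\frac{\sqrt6}6\,(1+3^{3/4})\,n^{3/2}K^{-3/2}\le\frac{2n^{3/2}}{\sqrt K}.\qquad∎$$

**Proof of (7).** The overlap decreases with distance, so it suffices to take $d=r$. After scaling, we have unit balls centered at $\pm e/c$ for a unit vector $e$. Their intersection contains the disc of radius $\sqrt{1-c^{-2}}$ in $e^\perp$, and the two points $\pm(1-1/c)e$. By convexity, it contains the double cone that these span. That cone has volume
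$$\frac2N\,(1-1/c)\,(1-c^{-2})^{(N-1)/2}\,\mathrm{vol}_{N-1},$$
where $\mathrm{vol}_m$ is the volume of the unit ball in dimension $m$. Since $\mathrm{vol}_N\le2\,\mathrm{vol}_{N-1}$, (7) follows. ∎

## References

[1] A. Jiménez, B. Raj, J. Portelo and I. Trancoso, "Secure Modular Hashing." Proceedings of WIFS, 2015.

[2] P. T. Boufounos and S. Rane, "Secure Binary Embeddings for Privacy Preserving Nearest Neighbors." Proceedings of WIFS, 2011.

[3] A. Jiménez and B. Raj, "Privacy Preserving Distance Computation using Somewhat-trusted Third Parties." arXiv:1609.05178, 2016.

[4] M. S. Riazi, B. Chen, A. Shrivastava, D. Wallach and F. Koushanfar, "Sub-Linear Privacy-Preserving Near-Neighbor Search." arXiv:1612.01835, 2016.

[5] M. Aumüller, T. Christiani, R. Pagh and F. Silvestri, "Distance-Sensitive Hashing." Proceedings of PODS, 2018.

[6] R. O'Donnell, Y. Wu and Y. Zhou, "Optimal Lower Bounds for Locality-Sensitive Hashing (Except When q Is Tiny)." ACM Transactions on Computation Theory, Vol. 6, 2014.

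[7] D. Cash and C. Zhang, "A Ciphertext-Size Lower Bound for Order-Preserving Encryption with Limited Leakage." Cryptology ePrint Archive, 2017/1120.

[8] M. Zhandry and C. Zhang, "Impossibility of Order-Revealing Encryption in Idealized Models." Proceedings of TCC, 2018.

[9] M. Hardt and D. P. Woodruff, "How Robust Are Linear Sketches to Adaptive Inputs?" Proceedings of STOC, 2013.

[10] E. Cohen and U. Stemmer, "No Escape from the Quadratic Barrier: Adaptive Attacks on Linear $\ell_2$ Sketches." arXiv:2610.25008, 2026.

[11] A. Padaki, K. Singal and E. Waingarten, "A Near-Optimal Space Lower Bound for Euclidean Diameter Estimation in Dynamic Streams." arXiv:2609.19089, 2026.

[12] P. Indyk and D. Woodruff, "Polylogarithmic Private Approximations and Efficient Matching." Proceedings of TCC, 2006.

[13] A. Rahimi and B. Recht, "Random Features for Large-Scale Kernel Machines." Proceedings of NIPS, 2007.

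[14] F. McSherry and K. Talwar, "Mechanism Design via Differential Privacy." Proceedings of FOCS, 2007.

[15] O. Bousquet and A. Elisseeff, "Stability and Generalization." Journal of Machine Learning Research, Vol. 2, 2002.

[16] T. Gneiting, "Radial Positive Definite Functions Generated by Euclid's Hat." Journal of Multivariate Analysis, Vol. 69, 1999.

[17] R. T. Powers and E. Størmer, "Free States of the Canonical Anticommutation Relations." Communications in Mathematical Physics, Vol. 16, 1970.
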